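\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\Eone}{E_{J,1}^{\mathrm{ex}}}
\newcommand{\Etwo}{E_{J,2}^{\mathrm{ex}}}

\begin{document}
\title{The Exact Worst-Case Cost of Few Classes\\ in Joint Source-Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two classes of source messages, each with its own codeword distribution, are known to attain Csisz\'ar's random-coding and expurgated source-channel exponents. We determine what a limit on the number of classes, that is, of codeword compositions, can cost when the code is otherwise arbitrary. The worst case is taken over finite-alphabet memoryless sources and channels. For every $M$, a colouring problem on a line characterizes the relative losses in exponent that can be forced simultaneously on codes with $1,\ldots,M-1$ classes, compared with $M$ classes. In particular, the worst-case fraction of the reliability function attained by $m$ classes is exactly $m/(m+1)$ for every $m$, and a single extra class can recover almost all of the loss. We also show that Csisz\'ar's two expurgated exponents are incomparable. The second, when positive, is at most twice the first, and the factor two is sharp. The extremal examples have large alphabets.
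\end{abstract}

\section{Introduction}
A message $\bs v\in\mcl V^k$ is drawn from $P^k(\bs v)=\prod_l P_V(v_l)$, where $|\mcl V|\ge2$ and $P_V$ has full support. It is encoded as $\bs x_{\bs v}\in\mcl X^n$ and sent over a memoryless channel $W$ with output alphabet $\mcl Y$. All alphabets are finite, and $p_e$ is the probability that the decoder fails to recover the message. We call $E\ge0$ achievable at transmission rate $t>0$ if some sequence of codes with $n\to\infty$ and $k/n\to t$ satisfies
\begin{align}
 p_e\le e^{-nE+o(n)}.
\end{align}
As in the usual upper-limit definition of a reliability function, $n$ may run through a subsequence of the integers.

An \emph{$m$-class code} is a code whose codewords have at most $m$ distinct compositions. The compositions, the partition of the messages and the decoder are arbitrary and may change with $n$. Let $E^{(m)}$ be the supremum of the exponents achievable by $m$-class codes. The supremum over all codes is the reliability function $E^{(\infty)}$.

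Csisz\'ar obtained a random-coding exponent \cite{cs80} and two expurgated exponents \cite{cs82}, using up to one class per source type. Tauste Campo et al.\ \cite{tauste} reached the random-coding exponent with two classes. Moeini and Guill\'en i F\`abregas \cite{mg25} did the same for the second expurgated exponent, building on Scarlett et al.\ \cite{scarlett}. The first expurgated exponent needs only one class. More recently, a random Gilbert--Varshamov ensemble was shown to attain the larger of the random-coding and expurgated exponents \cite{mg26}.

These results concern particular lower bounds on $E^{(\infty)}$. We ask how far any construction with few classes can go, and we give the exact worst-case answer. For example, two classes always attain two thirds of $E^{(\infty)}$. On some sources and channels every two-class code attains hardly more, although three classes are almost optimal. We also answer a question recorded as open in \cite[Sec.~IV]{mg25}, following \cite{cs82,scarlett}: partitioning can strictly improve the expurgated exponent, and can almost double it.

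\emph{Notation:} Sequences are in boldface, logarithms are natural unless a base is shown, and $[n]=\{1,\ldots,n\}$. The composition of a sequence is its empirical distribution. There are at most $(n+1)^{|\mcl X|}$ compositions in $\mcl X^n$. The Hamming distance between binary strings is $d_H$. A \emph{positive pair} is a source and a channel, used at $t=1$, with all $W(y|x)>0$ and $0<E^{(\infty)}<\infty$.

\section{Known Exponents with Few Classes}
We recall the quantities against which our results are compared. Let
\begin{align}
 e(R,P_V)&\triangleq\min_{\tilde P:\,H(\tilde P)\ge R}D(\tilde P\|P_V),\\
 d_B(x,\bar x)&\triangleq-\log\sum_y\sqrt{W(y|x)W(y|\bar x)},\\
 E_{\mathrm{ex}}(Q,R)&\triangleq\min_{\substack{P_{X\bar X}:\,P_X=P_{\bar X}=Q\\ I(X;\bar X)\le R}}
 \mathbb E[d_B(X,\bar X)]+I(X;\bar X)-R.\label{eq:ex}
\end{align}
Dropping the constraint $P_{\bar X}=Q$ in \eqref{eq:ex} defines the weak exponent $E'_{\mathrm{ex}}(Q,R)\le E_{\mathrm{ex}}(Q,R)$. With $R$ ranging over $[0,t\log|\mcl V|]$, Csisz\'ar's expurgated exponents are
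\begin{align}
 \Eone&\triangleq\max_Q\min_R\big[te(R/t,P_V)+E_{\mathrm{ex}}(Q,R)\big],\\
 \Etwo&\triangleq\min_R\big[te(R/t,P_V)+\max_QE'_{\mathrm{ex}}(Q,R)\big].
\end{align}
In our notation, the single-composition theorem of \cite{cs82} (see also \cite[Sec.~IV]{mg25}) and the two-class theorem \cite[Cor.~3]{mg25} state, respectively, that
\begin{align}\label{eq:known}
 \Eone\le E^{(1)},\qquad \Etwo\le E^{(2)}.
\end{align}

Two earlier results are close to our achievability bound. Zhong, Alajaji and Campbell \cite[Thm.~5]{zac} proved that joint coding at most doubles the exponent of separate coding. This is essentially the case $m=1$ of \eqref{eq:fraction} below. Bocharova et al.\ \cite[Thm.~1]{boch} partition the messages by probability thresholds and give each class a random channel code. The proof of Lemma~\ref{lem:merge} uses a similar chain of thresholds, but takes its codewords from an arbitrary given code.

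\section{Main Results}
We first show how to remove classes from any code. We then construct sources and channels on which this procedure cannot be improved. The proofs are in Section~\ref{sec:proofs}.

\subsection{Removing Classes}
A \emph{colouring} of length $L$ is a word $\chi=(\chi_1,\ldots,\chi_L)$ over a finite set of colours. A \emph{gap} of a set $\mcl S$ of colours is a run of consecutive positions none of which has a colour in $\mcl S$. Define
\begin{align}
 g_m(\chi)\triangleq\frac1L\,\min_{|\mcl S|\le m}\big(\text{length of the longest gap of }\mcl S\big).
\end{align}
At most $m$ positions are multiples of $\lfloor L/(m+1)\rfloor+1$. Selecting their colours gives
\begin{align}\label{eq:gap}
 g_m(\chi)\le\frac1{m+1}.
\end{align}

\begin{lemma}\label{lem:merge}
Fix a source, a channel and $t$. Let $M\in\mathbb N\cup\{\infty\}$, $L\in\mathbb N$ and $0<E<E^{(M)}$. There is a colouring $\chi$ of length $L$ with at most $M$ colours such that
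\begin{align}
 E^{(m)}\ge\Big(1-g_m(\chi)-\frac1L\Big)E\qquad\text{for all }m\in\mathbb N.
\end{align}
\end{lemma}

\subsection{Channels with Prescribed Classes}
The two-class theorems of \cite{tauste,mg25} rely on convexity: for a fixed composition, the channel exponents that they use are convex in the rate. The next theorem shows that, for optimal codes, classes can instead behave like arbitrary staircases.

A \emph{table} is a real array $F=(f_{c,i})_{c\in[N],\,i\in[L]}$ with $L\ge f_{c,1}\ge\cdots\ge f_{c,L}=0$ for every $c$. For $m\in\mathbb N\cup\{\infty\}$, put
\begin{align}\label{eq:phi}
 \Phi_m(F)\triangleq\max_{\substack{\mcl S\subseteq[N]\\1\le|\mcl S|\le m}}\ \min_{i\in[L]}\Big[i+\max_{c\in\mcl S}f_{c,i}\Big].
\end{align}
Here $i$ plays the role of a source exponent, and $f_{c,i}$ that of the channel exponent of class $c$ at the corresponding rate.

\begin{theorem}\label{thm:table}
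For every table $F$ there are a source, a channel with all transition probabilities positive, and a scale $\Lambda>0$ such that, at $t=1$,
\begin{align}\label{eq:table}
 \Phi_m(F)-2\le\frac{E^{(m)}}{\Lambda}\le\Phi_m(F)+1\qquad\text{for all }m\in\mathbb N\cup\{\infty\}.
\end{align}
\end{theorem}

\begin{remark}\label{rem:robust}
The lower bound is attained with $k=n$ at all large blocklengths. The upper bound remains valid if each codeword composition is only required to lie within total variation distance $1/(2N)$ of one of $m$ distributions. It therefore covers codes made of typical words from $m$ i.i.d.\ ensembles. It also covers $m$-class constructions on any extension $W^r$, since a composition on $\mcl X^r$ determines one on $\mcl X$.
\end{remark}

\begin{corollary}\label{cor:colour}
For every colouring $\chi$, every $a\in[0,1]$ and every $\epsilon>0$, there is a positive pair with
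\begin{align}
 \Big|1-\frac{E^{(m)}}{E^{(\infty)}}-\min\{a,g_m(\chi)\}\Big|\le\epsilon\qquad\text{for all }m\in\mathbb N.
\end{align}
\end{corollary}

\subsection{The Worst-Case Losses}
Lemma~\ref{lem:merge} and Corollary~\ref{cor:colour} match, which gives the following characterization.

\begin{theorem}\label{thm:char}
Let $M\ge2$ be an integer and let $\ell_1,\ldots,\ell_{M-1}\in[0,1]$. The following are equivalent.
\begin{itemize}
\item[(a)] For every $\epsilon>0$ there are a source, a channel and a rate $t$ with $0<E^{(M)}<\infty$ and
$E^{(m)}\le(1-\ell_m+\epsilon)E^{(M)}$ for all $m<M$.
\item[(b)] For every $\epsilon>0$ there is a colouring $\chi$ with at most $M$ colours and $g_m(\chi)\ge\ell_m-\epsilon$ for all $m<M$.
\end{itemize}
When they hold, the example in (a) can be taken to be a positive pair with $E^{(M)}\ge(1-\epsilon)E^{(\infty)}$.
\end{theorem}

For a single number of classes, the answer is explicit.

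\begin{corollary}\label{cor:sharp}
For every source, channel, rate $t$ and $m\in\mathbb N$,
\begin{align}\label{eq:fraction}
 E^{(m)}\ge\frac m{m+1}E^{(\infty)}.
\end{align}
For every $m$ and $\epsilon>0$ there is a positive pair with
\begin{align}\label{eq:sharp}
 E^{(m)}\le\Big(\frac m{m+1}+\epsilon\Big)E^{(\infty)}
 \qquad\text{and}\qquad E^{(m+1)}\ge(1-\epsilon)E^{(\infty)}.
\end{align}
For every $\epsilon>0$ there is also one positive pair that satisfies the first inequality in \eqref{eq:sharp} for all $m$.
\end{corollary}

Thus no improvement of the partition, the expurgation or the decoder in \cite{mg25} can guarantee more than $\frac23E^{(\infty)}$ with two classes. The next corollary gives some joint ranges exactly.

\begin{corollary}\label{cor:regions}
Consider all sources, channels and rates for which the denominators below are positive and finite.
\begin{itemize}
\item[(i)] For integers $1\le m<M$, the closure of the set of points
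$\big(1-\frac{E^{(m)}}{E^{(\infty)}},\,1-\frac{E^{(M)}}{E^{(\infty)}}\big)$ is
\begin{align}
 \Big\{(a,b):\ 0\le b\le a\le\tfrac1{m+1},\ \ b\le\tfrac1{M+1}\Big\}.
\end{align}
\item[(ii)] The closure of the set of points
$\big(1-\frac{E^{(1)}}{E^{(3)}},\,1-\frac{E^{(2)}}{E^{(3)}}\big)$ is
\begin{align}
 \Big\{(a,b):\ 0\le b\le a\le\tfrac12,\ \ a+2b\le1\Big\}.
\end{align}
\end{itemize}
\end{corollary}

The last constraint reads $E^{(3)}-E^{(2)}\le\frac12E^{(1)}$. It does not follow from \eqref{eq:fraction} and monotonicity.

The alphabets in our examples are very large and depend on $\epsilon$. We make no claim about the worst case for alphabets of a given size.

\section{Comparison with Single Class Coding}
For one class against two, the extremal ratio in Corollary~\ref{cor:sharp} is already approached by Csisz\'ar's single-letter expression, and hence by the construction of \cite{mg25}.

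\begin{theorem}\label{thm:csiszar}
The two expurgated exponents compare as follows.
\begin{itemize}
\item[(i)] If $\Etwo>0$, then $\Etwo\le2\Eone$.
\item[(ii)] For every $\epsilon\in(0,1)$ there are a source and a channel with positive transition probabilities for which, at $t=1$,
\begin{align}
 \Etwo\ge(2-\epsilon)E^{(1)}\ge(2-\epsilon)\Eone>0.
\end{align}
\item[(iii)] For every $\epsilon>0$ there are a source, a channel and a rate $t$ with $0<\Eone<\infty$ and $\Etwo\le\epsilon\Eone$.
\end{itemize}
\end{theorem}

Part (ii) compares two-class expurgation with every single-class code, so the gain is not caused by a loose analysis of one class. Part (iii) is elementary: a useless input letter lowers $E'_{\mathrm{ex}}$, but cannot lower $\max_QE_{\mathrm{ex}}$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:merge}}
Take a sequence of $M$-class codes with $k/n\to t$ and $p_e\le e^{-nE}$. Let $b=O(\log n)$ be the least integer with $|\mcl V|^b\ge(n+1)^{|\mcl X|}$. We construct codes for source length $k-b$, which leaves the limiting rate unchanged.

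For $\bs u\in\mcl V^{k-b}$, let $\delta(\bs u)$ be the largest conditional error probability among the $|\mcl V|^b$ messages that extend $\bs u$. With $P_{\min}=\min_vP_V(v)$,
\begin{align}
 \sum_{\bs u}P^{k-b}(\bs u)\delta(\bs u)\le P_{\min}^{-b}e^{-nE}\triangleq\theta.
\end{align}
Here $\theta=e^{-nE+o(n)}$, which is less than $1$ for large $n$. Define the nested sets $\mcl B_0=\emptyset$ and $\mcl B_i=\{\bs u:\delta(\bs u)\le\theta^{1-i/L}\}$ for $i\in[L]$. By Markov's inequality,
\begin{align}\label{eq:markov}
 1-P^{k-b}(\mcl B_i)\le\theta^{i/L},\qquad 0\le i\le L.
\end{align}
The elements of $\mcl B_i$ have $|\mcl V|^b|\mcl B_i|$ extensions. At least $|\mcl B_i|$ of these have codewords of one common composition of the code. Call that composition $\chi_i$. This defines a colouring with at most $M$ colours.

Fix $m$, and let $\mcl S$ attain $g_m(\chi)$. Let $i_1<\cdots<i_r$ be the positions with colours in $\mcl S$, and put $i_0=0$. By \eqref{eq:gap}, $r\ge1$. For $j=1,\ldots,r$ in turn, give each $\bs u\in\mcl B_{i_j}\setminus\mcl B_{i_{j-1}}$ its own \emph{proxy}. The proxy is a previously unused extension of an element of $\mcl B_{i_j}$ whose codeword has composition $\chi_{i_j}$. There are enough of these, since only $|\mcl B_{i_{j-1}}|$ proxies were used at earlier steps.

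Encode $\bs u$ by the codeword of its proxy. To decode, run the old decoder and invert the proxy map. Messages outside $\mcl B_{i_r}$ are mapped to any word of composition $\chi_{i_1}$ and counted as errors. This is an $m$-class code. We have $i_j-i_{j-1}\le Lg_m(\chi)+1$ and $L-i_r\le Lg_m(\chi)$, so by \eqref{eq:markov} its error probability is at most
\begin{align}
 \sum_{j=1}^r\theta^{i_{j-1}/L}\,\theta^{1-i_j/L}+\theta^{i_r/L}\le(L+1)\,\theta^{1-g_m(\chi)-1/L}.
\end{align}
Up to renaming colours, there are finitely many colourings of length $L$. Passing to a subsequence on which $\chi$ is constant completes the proof.

\subsection{Proof of Theorem \ref{thm:table}}
We design a distance on the input alphabet and then realize it by a channel. Each input letter contains \emph{heads}, which carry the data, and \emph{tails}, which repeat heads from other positions. Used alone, either part supports very little rate at large distance. Used together, they support almost the full rate of the heads. The tails therefore set the protection of a code without adding much to its rate.

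The tools come from zero-error information theory and coding theory. Colouring pairs of strings by divisibility follows Frankl and Wilson \cite{fw} and Alon \cite{alon}, and several primes were used for a related purpose by Alon and Lubetzky \cite{al}. The rank bound is due to Haemers \cite{haemers}. Repetition along an expander is the distance amplification of \cite{abnnr}.

\subsubsection{From a distance to a channel}
A function $d$ on pairs of letters is extended to words by $d(\bs x,\bar{\bs x})=\sum_ld(x_l,\bar x_l)$. No triangle inequality is assumed.

\begin{lemma}\label{lem:channel}
Let $|\mcl X|\ge2$, let $d:\mcl X^2\to[0,\infty)$ be symmetric with zero diagonal, and let $\Lambda>0$. There is a channel with positive transition probabilities such that $d_B\ge\Lambda d$ and, for every code and any two distinct messages,
\begin{align}\label{eq:pair}
 p_e\ge\min\{P^k(\bs v),P^k(\bar{\bs v})\}\,e^{-\Lambda d(\bs x_{\bs v},\bs x_{\bar{\bs v}})}\,(2|\mcl X|)^{-n}.
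\end{align}
\end{lemma}
\begin{proof}
Let the outputs be the subsets of $\mcl X$ of size one or two. For each $\bar x\ne x$, input $x$ produces $\{x,\bar x\}$ with probability $e^{-\Lambda d(x,\bar x)}/|\mcl X|$. With the remaining probability it produces $\{x\}$. For $x\ne\bar x$, both sums in
\begin{align}\label{eq:overlap}
 \frac{e^{-\Lambda d(x,\bar x)}}{2|\mcl X|}\le\sum_y\min\{W(y|x),W(y|\bar x)\}\le\sum_y\sqrt{W(y|x)W(y|\bar x)}\le e^{-\Lambda d(x,\bar x)}
\end{align}
equal $e^{-\Lambda d(x,\bar x)}/|\mcl X|$. The outer inequalities are thus strict, and survive mixing every row with a small multiple of the uniform distribution. For $x=\bar x$, \eqref{eq:overlap} is trivial.

The right side of \eqref{eq:overlap} gives $d_B\ge\Lambda d$. Every output sequence is decoded incorrectly for at least one of $\bs v$ and $\bar{\bs v}$, and a minimum of two products is at least the product of the minima. Hence the left side gives \eqref{eq:pair}.
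\end{proof}

\subsubsection{The source and the channel}
For a large integer $\sigma$, set
\begin{align}
 s_i=(4N+1)^{L-i}\sigma,\qquad T_i=s_1+\cdots+s_i,\qquad
 \gamma=\frac{\sigma}{8T_L},\qquad K=\Big\lceil\frac2{\gamma^2}\Big\rceil.
\end{align}
The numbers $\gamma$ and $K$ do not depend on $\sigma$, and
\begin{align}\label{eq:scales}
 \gamma L\le\frac18,\qquad T_L-T_i\le\frac{s_i}{4N}.
\end{align}
Put $\Delta=2^{NL}\lceil\sqrt{s_1}\rceil$. By Bertrand's postulate there are distinct primes $p_{c,i}\in(\sqrt{s_1},\Delta]$, one for each $(c,i)\in[N]\times[L]$. Let
\begin{align}
 \kappa=\log_2N+LK\Delta\log_2(s_1+1).
\end{align}
Since $\kappa=O(\sqrt\sigma\log\sigma)$, we can fix $\sigma$ so that
\begin{align}\label{eq:sigma}
 \sigma>8L,\qquad \kappa<\frac{\sigma}{4N}.
\end{align}

An input letter consists of a \emph{label} $c\in[N]$ and $L$ \emph{layers}. Layer $i$ is a list of $K+1$ strings in $\{0,1\}^{s_i}$. The first string is the head, and the others are tails number $1,\ldots,K$. For label $c$ and layer $i$, call a pair of strings \emph{red} if $p_{c,i}$ does not divide their Hamming distance. Call it \emph{blue} if that distance is a positive multiple of $p_{c,i}$. Every pair of distinct strings is red or blue, and a pair of equal strings is neither.

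Letters with different labels have distance $d=L$. For two letters with the same label $c$, the distance is the sum over $i\in[L]$ of the layer distances
\begin{align}
 d_{c,i}=\begin{cases}
 L/\gamma&\text{if the heads of layer $i$ form a red pair},\\
 f_{c,i}&\text{if they do not, and for some $r$ the $r$-th tails of layer $i$ form a blue pair},\\
 0&\text{otherwise}.
 \end{cases}
\end{align}

The source alphabet is $\mcl V=\prod_{i=1}^L\{0,1\}^{s_i}$. Let $w(v)$ be the number of the $L$ components of $v$ that are not the zero string. Set $\Lambda=8\log(2|\mcl X||\mcl V|)$, take $W$ from Lemma~\ref{lem:channel}, and let $P_V(v)$ be proportional to $e^{-\Lambda w(v)}$. The normalizing constant lies in $[1,|\mcl V|]$, so
\begin{align}\label{eq:source}
 |\mcl V|^{-1}e^{-\Lambda w(v)}\le P_V(v)\le e^{-\Lambda w(v)}.
\end{align}

\subsubsection{Achievability}
We begin with a code for one layer.

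\begin{lemma}\label{lem:layer}
For all $c$, $i$ and $n$, there is a set $\mcl C_{c,i}$ of at least $2^{n((1-2\gamma)s_i-1)}$ length-$n$ sequences of values of layer $i$, any two of which are at $d_{c,i}$-distance at least $(1-\gamma)nf_{c,i}$.
\end{lemma}
\begin{proof}
Choose maps $\pi_1,\ldots,\pi_K:[n]\to[n]$ with independent uniform values. Fix $A,B\subseteq[n]$, each of size at least $\gamma n$. The probability that $\pi_r(l)\notin A$ for all $r\in[K]$ and $l\in B$ is at most $(1-\gamma)^{K\gamma n}\le e^{-2n}$. Since $4^ne^{-2n}<1$, we can fix maps for which this happens for no such $A$ and $B$.

At most $2^n2^{2\gamma ns_i}$ head sequences differ from a given one in fewer than $2\gamma n$ positions. Greedy selection therefore gives at least $2^{n((1-2\gamma)s_i-1)}$ head sequences that pairwise differ in at least $2\gamma n$ positions. Complete each of them by taking the $r$-th tail at position $l$ to be the head at position $\pi_r(l)$.

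Consider two of the resulting sequences. If their heads form a red pair in at least $\gamma n$ positions, their distance is at least $nL\ge nf_{c,i}$. Otherwise their heads form a blue pair on a set $A$ of at least $\gamma n$ positions. By the choice of the maps, all but fewer than $\gamma n$ positions then contain a blue pair of tails. Each of these positions contributes at least $f_{c,i}$.
\end{proof}

Fix a label $c$, and regard $\prod_j\mcl C_{c,j}$ as a set of words in $\mcl X^n$ with constant label $c$. It has a constant-composition subset $\mcl D_c$ of relative size at least $(n+1)^{-|\mcl X|}$. Since $|\mcl C_{c,1}|$ grows exponentially, for large $n$ each element of $\mcl C_{c,1}$ is the first layer of at most $|\mcl D_c|/(2L)$ words of $\mcl D_c$. We can therefore greedily form $L$ subsets of $\mcl D_c$, each of size between $|\mcl D_c|/(2L)$ and $|\mcl D_c|/L$, such that words in different subsets have different first layers.

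In the $i$-th subset, fix the most frequent value of layers $i+1,\ldots,L$. The words with that value form a set $\mcl D_{c,i}$. As $2\gamma T_i\le\sigma/4$,
\begin{align}\label{eq:size}
 |\mcl D_{c,i}|\ge\frac{\prod_{j\le i}|\mcl C_{c,j}|}{2L(n+1)^{|\mcl X|}}\ge2^{n(T_i-\sigma/4-L)-o(n)}.
\end{align}
A word of $\mcl D_{c,i}$ is at distance at least $n(f_{c,i}-\frac18)$ from every other word of $\bigcup_{c',j}\mcl D_{c',j}$. Indeed, different labels give distance $nL$. With equal labels, the two words differ in some layer $j\le i$. Lemma~\ref{lem:layer} then applies, and $(1-\gamma)f_{c,j}\ge f_{c,i}-\frac18$ by \eqref{eq:scales}.

Take $k=n$ and write $w(\bs v)=\sum_lw(v_l)$. For $i\in[L]$, let
\begin{align}
 \mcl G_i=\big\{\bs v:\ n(i-\tfrac32)<w(\bs v)\le n(i-\tfrac12)\big\}.
\end{align}
There are $2^{nL}$ patterns of nonzero components. Suppose that in a message of $\mcl G_i$ component $j$ is nonzero $n_j$ times. Then $n_j\le n$ and $\sum_jn_j\le n(i-\frac12)$. Since $s_j$ decreases in $j$, this gives $\sum_jn_js_j\le n(T_i-s_i/2)$. Hence
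\begin{align}
 |\mcl G_i|\le2^{n(T_i-\sigma/2+L)}\le|\mcl D_{c,i}|
\end{align}
for every $c$ and all large $n$, by \eqref{eq:sigma} and \eqref{eq:size}.

Let $\mcl S$ attain $\Phi_m=\Phi_m(F)$, and let $c(i)\in\mcl S$ maximize $f_{c,i}$. Map $\mcl G_i$ injectively into $\mcl D_{c(i),i}$, and decode by maximum likelihood among these codewords. Map every remaining message to one of these codewords and count it as an error. This is an $m$-class code.

By \eqref{eq:source}, a message in $\mcl G_i$ has probability at most $e^{-n\Lambda(i-3/2)}$. By the union and Bhattacharyya bounds, its conditional error probability is at most $|\mcl V|^ne^{-n\Lambda(f_{c(i),i}-1/8)}$. A remaining message has probability at most $e^{-n\Lambda(L-1/2)}$, and $\Phi_m\le L$. Summing over all messages,
\begin{align}
 p_e\le|\mcl V|^{2n}e^{-n\Lambda(\Phi_m-13/8)}\le e^{-n\Lambda(\Phi_m-2)}.
\end{align}

\subsubsection{Converse}
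The next lemma finds a close pair in any large family of words that use one label often.

\begin{lemma}\label{lem:rank}
Fix $c$ and $i$. Consider a family of more than $2^{n(T_L-s_i/(2N)+\kappa)}$ words in $\mcl X^n$, repetitions allowed, each having label $c$ in at least $n/(2N)$ positions. Then two members are at distance at most $nf_{c,i}$.
\end{lemma}
\begin{proof}
Keep the members with the most frequent label sequence, losing a factor of at most $N^n$. Call a pair (position, layer) \emph{special} if the position has label $c$ and the layer is $i$. The heads at the nonspecial pairs contain at most $n(T_L-s_i/(2N))$ bits. Keep the members with the most frequent value of these bits. More than $(s_1+1)^{nLK\Delta}$ members remain.

We work over $\mathbb F_p$, where $p=p_{c,i}$. For each of our primes $q\ne p$, let
\begin{align}
 \phi_q(z)=\prod_{u=1}^{\lfloor s_1/q\rfloor}(z-uq).
\end{align}
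Every $u$ in this product satisfies $u<\sqrt{s_1}<p$. Thus $\phi_q(0)\ne0$ in $\mathbb F_p$.

Define a matrix $G$, indexed by the remaining members, whose entry for two members is the product of the following factors.
\begin{itemize}
\item A special pair contributes $1-h^{p-1}$, where $h$ is the Hamming distance between the two heads.
\item A nonspecial pair with label $c'$ and layer $j$ contributes $\phi_q(h_1),\ldots,\phi_q(h_K)$. Here $q=p_{c',j}\ne p$, and $h_r$ is the Hamming distance between the two $r$-th tails.
\end{itemize}
All diagonal entries of $G$ are nonzero.

For a fixed string $\bar a$, the distance $d_H(a,\bar a)$ is an affine function of the bits of $a$ with integer coefficients. Each factor above is a polynomial of degree at most $\Delta$ in such a distance. Its columns therefore lie in the span of the monomials of degree at most $\Delta$ in at most $s_1$ bits, and its rank is at most $(s_1+1)^\Delta$. There are at most $nLK$ factors, and rank is submultiplicative under entrywise products. Hence
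\begin{align}
 \operatorname{rank}G\le(s_1+1)^{nLK\Delta}.
\end{align}
So $G$ is singular, and must have a nonzero off-diagonal entry.

Consider the two corresponding members. At a nonspecial pair their heads agree. None of their pairs of tails there is blue, since a blue pair makes $\phi_q$ vanish. The layer distance is therefore zero. At a special pair, Fermat's little theorem shows that $p$ divides the distance between the heads. The heads are then not red, and the layer distance is at most $f_{c,i}$. There are at most $n$ special pairs.
\end{proof}

Now take a code whose compositions lie within total variation distance $1/(2N)$ of at most $m$ distributions. Let $\mcl S$ consist of one most probable label from each distribution. Then $|\mcl S|\le m$, and every codeword has some label of $\mcl S$ in at least $n/(2N)$ positions. For $m=\infty$, take $\mcl S=[N]$. By \eqref{eq:phi}, there is an $i$ such that $i+f_{c,i}\le\Phi_m$ for all $c\in\mcl S$.

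Consider the $2^{kT_i}$ messages in which components $i+1,\ldots,L$ of every letter are zero. By \eqref{eq:source}, each has probability at least $|\mcl V|^{-k}e^{-k\Lambda i}$. For some $c\in\mcl S$, at least a fraction $1/N$ of them have codewords with label $c$ in at least $n/(2N)$ positions. By \eqref{eq:scales} and \eqref{eq:sigma},
\begin{align}
 T_i\ge T_L-\frac{s_i}{4N}>T_L-\frac{s_i}{2N}+\kappa.
\end{align}
Since $k/n\to1$ and $i$ takes finitely many values, Lemma~\ref{lem:rank} applies for all large $n$. Applying \eqref{eq:pair} to the resulting two messages gives
\begin{align}
 -\frac1n\log p_e\le\Lambda(i+f_{c,i})+\log(2|\mcl X||\mcl V|)+o(1)\le\Lambda(\Phi_m+1)
\end{align}
for all large $n$. This proves Theorem~\ref{thm:table} and Remark~\ref{rem:robust}.

\subsection{Proofs of Corollary \ref{cor:colour} and Theorem \ref{thm:char}}
Repeating each entry of $\chi$ the same number of times leaves every $g_m(\chi)$ unchanged. We may therefore take $L$ as large as we wish. For each colour $c$, let $\nu_c(i)$ be the first position at or after $i$ with colour $c$, or $L$ if there is none. Define the row $f_{c,i}=L-\nu_c(i)$. For a nonempty set $\mcl S$ of colours,
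\begin{align}
 \min_i\Big[i+\max_{c\in\mcl S}f_{c,i}\Big]=L-\max_i\Big[\min_{c\in\mcl S}\nu_c(i)-i\Big].
\end{align}
The maximum on the right is the length of the longest gap of $\mcl S$, or one less.

Add one more row, with entries $\max\{(1-a)L-i,0\}$. This replaces $\Phi_m$ by $\max\{(1-a)L,\Phi_m\}$. The resulting table has $\Phi_\infty=L$ and
\begin{align}
 \big|\Phi_m-L\big(1-\min\{a,g_m(\chi)\}\big)\big|\le1\qquad\text{for all }m.
\end{align}
Theorem~\ref{thm:table} now gives Corollary~\ref{cor:colour}, with an error $O(1/L)$ that is uniform in $m$.

For Theorem~\ref{thm:char}, assume (b). A colouring with at most $M$ colours has $g_M(\chi)=0$. Corollary~\ref{cor:colour} with $a=1$ therefore gives (a), together with the last assertion of the theorem.

Conversely, take an example from (a) with $\epsilon<1$. Apply Lemma~\ref{lem:merge} with $E=(1-\epsilon)E^{(M)}$ and $L\ge1/\epsilon$. The resulting colouring satisfies
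\begin{align}
 1-g_m(\chi)-2\epsilon\le\frac{E^{(m)}}{E^{(M)}}\le1-\ell_m+\epsilon\qquad\text{for all }m<M.
\end{align}
Hence $g_m(\chi)\ge\ell_m-3\epsilon$, which gives (b).

\subsection{Proofs of Corollaries \ref{cor:sharp} and \ref{cor:regions}}
Inequality \eqref{eq:fraction} is trivial if $E^{(\infty)}=0$. Otherwise it follows from \eqref{eq:gap} and Lemma~\ref{lem:merge} with $M=\infty$, on letting $L\to\infty$ and $E\uparrow E^{(\infty)}$.

The colouring $(1,2,\ldots,m+1)$ has $g_m=1/(m+1)$ and $g_{m+1}=0$. The colouring $(1,2,\ldots,L)$ has $g_m\ge1/(m+1)-1/L$ for every $m$, since $m$ positions miss one of $m+1$ disjoint runs of length $\lfloor L/(m+1)\rfloor$. Applying Corollary~\ref{cor:colour} with $a=1$ to these two colourings proves the rest of Corollary~\ref{cor:sharp}.

In Corollary~\ref{cor:regions}(i), the constraints are necessary by \eqref{eq:fraction} and monotonicity in the number of classes. Let $(a,b)$ satisfy them, and let $L$ be a large multiple of $(m+1)(M+1)$. Start from $m+1$ equal monochromatic blocks with distinct colours. Obtain $\chi^{(r)}$, for $0\le r\le L$, by giving each of the first $r$ positions a new colour of its own.

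Every colour stays inside one block, so $g_m(\chi^{(r)})=1/(m+1)$ for all $r$. Also, $g_M(\chi^{(0)})=0$ and $g_M(\chi^{(L)})=1/(M+1)$. The step from $r$ to $r+1$ either renames a colour or removes position $r+1$ from a colour that still occupies position $r+2$. It therefore increases $g_M$ by at most $1/L$. Thus $|g_M(\chi^{(r)})-b|\le1/L$ for some $r$. Corollary~\ref{cor:colour} with parameter $a$ gives points arbitrarily close to $(a,b)$.

For (ii), we claim that $g_1+2g_2\le1$ for every colouring with at most three colours. This is clear if $g_2=0$. Otherwise all three colours occur, and each has a monochromatic run of length at least $Lg_2$. Choose one such run per colour, and select the colour of the middle run. Any gap of this colour misses the middle run and at least one of the other two. Its length is thus at most $L-2Lg_2$, which proves the claim. By Lemma~\ref{lem:merge} with $M=3$,
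\begin{align}
 E^{(1)}+2E^{(2)}\ge\Big(2-\frac3L\Big)E\qquad\text{for all $L$ and all }0<E<E^{(3)}.
\end{align}
Hence $a+2b\le1$ is necessary. The other constraints follow from \eqref{eq:fraction} and monotonicity.

Conversely, take a rational point $(a,b)$ of the region with $b>0$. Such points are dense in it. Use three consecutive blocks of distinct colours with relative lengths $a$, $b$ and $1-a-b$. Then $g_3=0$, $g_2=b$ and
\begin{align}
 g_1=\min\big\{1-a,\ \max\{a,1-a-b\},\ a+b\big\}\ge a.
\end{align}
Corollary~\ref{cor:colour} with parameter $a$ again gives points arbitrarily close to $(a,b)$.

\subsection{Proof of Theorem \ref{thm:csiszar}}
\subsubsection{Part (i)}
Write $\tilde e(R)=te(R/t,P_V)$. This function is nonnegative, convex and continuous on $[0,t\log|\mcl V|]$. Let $\eta(Q)$ be the minimum of $\mathbb E[d_B(X,\bar X)]+I(X;\bar X)$ over all joint distributions with both marginals equal to $Q$. Then $E_{\mathrm{ex}}(Q,R)\ge\eta(Q)-R$. If this inequality is strict, the minimizer defining $\eta(Q)$ has $I(X;\bar X)>R$, so $\eta(Q)>R$. In either case,
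\begin{align}\label{eq:eta}
 \eta(Q)-R\ge\min\{0,E_{\mathrm{ex}}(Q,R)\}.
\end{align}

Fix $0<E<\Etwo$, and let $R_1$ minimize $\tilde e(R)-R$. For a rate $R_0\ge R_1$ specified below, choose $Q$ with $\tilde e(R_0)+E_{\mathrm{ex}}(Q,R_0)\ge E$. This is possible because $E_{\mathrm{ex}}\ge E'_{\mathrm{ex}}$. By convexity and \eqref{eq:eta},
\begin{align}\label{eq:high}
 \tilde e(R)+E_{\mathrm{ex}}(Q,R)\ge\tilde e(R)-R+\eta(Q)\ge\tilde e(R_0)-R_0+\eta(Q)\ge\min\{\tilde e(R_0),E\}.
\end{align}
This holds for all $R\ge R_0$, and for all $R$ if $R_0=R_1$.

If $\tilde e(R_1)\ge E/2$, take $R_0=R_1$. Then \eqref{eq:high} gives $\Eone\ge E/2$. Otherwise, let $R_0$ be the largest rate with $\tilde e(R_0)\le E/2$. For $R\le R_0$ we have $E_{\mathrm{ex}}(Q,R)\ge E_{\mathrm{ex}}(Q,R_0)\ge E/2$. If $R_0<t\log|\mcl V|$, then $\tilde e(R_0)=E/2$ by continuity, and \eqref{eq:high} covers the larger rates. Again $\Eone\ge E/2$. Let $E\uparrow\Etwo$.

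\subsubsection{Part (ii)}
Fix an integer $\sigma\ge8$. Let $\mcl X$ be the disjoint union of $\mcl X_1$ and $\mcl X_2$, with $|\mcl X_1|=2^\sigma$ and $|\mcl X_2|=2^{\sigma^2}$. Put $d=1$ between distinct letters of $\mcl X_2$, and $d=\sigma$ between all other distinct letters. Take $W$ from Lemma~\ref{lem:channel}, with $\Lambda$ to be chosen. Let $\mcl V=\{0,1\}^{2\sigma}$, and let $P_V(v)$ be proportional to $1$ for the zero string and to $e^{-2\Lambda}$ for every other string.

Write $R=\xi\sigma\log2$ with $0\le\xi\le2$, and let $Q_j$ be uniform on $\mcl X_j$. If $P_X=Q_j$ and $I(X;\bar X)\le R$, Fano's inequality gives $\mathbb P[X\ne\bar X]\ge1-(R+\log2)/\log|\mcl X_j|$, whatever the distribution of $\bar X$. Since $d_B\ge\Lambda d$,
\begin{align}
 E'_{\mathrm{ex}}(Q_1,R)&\ge\Lambda\big(\sigma(1-\xi)-1\big)-R,\label{eq:q1}\\
 E'_{\mathrm{ex}}(Q_2,R)&\ge\Lambda(1-3/\sigma)-R.\label{eq:q2}
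\end{align}
A distribution $\tilde P$ with mass $\beta$ on the nonzero strings satisfies $H(\tilde P)\le(1+2\beta\sigma)\log2$ and $D(\tilde P\|P_V)\ge2\Lambda\beta-\log|\mcl V|$. Therefore
\begin{align}\label{eq:e}
 e(R,P_V)\ge\Lambda(\xi-1/\sigma)-\log|\mcl V|.
\end{align}
Use \eqref{eq:q1} when $\xi\le1-3/\sigma$, and use \eqref{eq:q2} and \eqref{eq:e} otherwise. This gives
\begin{align}\label{eq:twolow}
 \Etwo\ge\Lambda(2-7/\sigma)-2\log|\mcl V|.
\end{align}

Now take any single-class code, and let $\alpha n$ be the number of letters from $\mcl X_1$ in each codeword. Put $u=\lceil n(\alpha\sigma+2)/(2\sigma)\rceil$, which is at most $k$ for large $n$. There are $2^{2\sigma u}>2^{n(1+\alpha\sigma)}$ messages that are zero outside their first $u$ letters. Each has probability at least $|\mcl V|^{-k}e^{-2\Lambda u}$.

The positions and values of the $\mcl X_1$-letters of a codeword can be chosen in at most $2^{n(1+\alpha\sigma)}$ ways. Two of these messages therefore have codewords that agree in both respects, and their distance is at most $(1-\alpha)n$. Since $2u+(1-\alpha)n\le n(1+2/\sigma)+2$ for every $\alpha$, \eqref{eq:pair} gives
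\begin{align}\label{eq:oneup}
 E^{(1)}\le\Lambda(1+2/\sigma)+\log(2|\mcl X||\mcl V|).
\end{align}
Taking first $\sigma$ and then $\Lambda$ large in \eqref{eq:twolow} and \eqref{eq:oneup} yields $\Etwo>0$ and $\Etwo\ge(2-\epsilon)E^{(1)}$. The remaining inequalities follow from the first bound in \eqref{eq:known} and from part (i).

\subsubsection{Part (iii)}
Take a uniform binary source and $t=1/4$, so that the source term vanishes for $0\le R\le\frac14\log2$. Let the inputs $0$ and $1$ form a binary symmetric channel with crossover probability $\delta\in(0,\frac12)$. Add a third input $*$ whose output is uniform.

We have $d_B(x,*)\le\frac12\log2$ for every $x$. The choice $\bar X=*$ in the weak exponent thus gives $\Etwo\le\frac12\log2$. If both marginals are uniform on $\{0,1\}$, then $I(X;\bar X)\le\frac14\log2$ forces $\mathbb P[X\ne\bar X]\ge\frac15$. Hence $\Eone\ge\frac15d_B(0,1)-\frac14\log2$. So $\Eone$, which is finite for every $\delta$, tends to infinity as $\delta\to0$.

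\end{document}
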